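# Prox-Regularity under Submetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral function of symmetric matrices is known to be prox-regular exactly when its symmetric part is. We show that this principle requires only a common metric quotient. If two Euclidean spaces admit submetries onto the same metric space, then the two lifts of a lower semicontinuous function are simultaneously prox-regular at points with the same image. In Hilbert spaces the same holds for prox-regularity that is uniform over bounded sets of subgradients. For transnormal submetries of Euclidean spaces, which include quotients by groups of isometries, the transfer holds for each subgradient separately. The two moduli of prox-regularity then agree after truncation from below by a constant read off the quotient. This finer statement fails for every non-transnormal Euclidean submetry once a real variable is added. We also obtain the exact modulus for spectral functions of symmetric matrices and of self-adjoint Hilbert–Schmidt operators.

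*Keywords:* Prox-regular function, spectral function, submetry, orbit space, transfer principle

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 15A18, 47B10, 53C23

## 1. Introduction

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices, and let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. A permutation-invariant, or *symmetric*, function $f$ on $\mathbb R^n$ determines the *spectral* function $f\circ\lambda$. The two functions share many properties, convexity being the classical example [8], and their subdifferentials determine each other [14]. Daniilidis, Lewis, Malick and Sendov proved the following [7, Theorem 1.4].

**Theorem 1.1 (Spectral transfer).** *For a lower semicontinuous symmetric $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$, prox-regularity of $f$ at $\lambda(\bar X)$ is equivalent to prox-regularity of $f\circ\lambda$ at $\bar X$.*

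A version for locally symmetric functions appears in [6, Theorem 3.8], and the theorem is used in the recent second-order theory of [9]. The subdifferential formula behind its proof has been extended to Euclidean Jordan algebras [16] and to spectral decomposition systems [5]. All these results rest on some form of diagonalization. Our aim is to replace diagonalization by the following notion, due to Berestovskii [3].

**Definition 1.2 (Submetry).** A map $\pi$ from a real Hilbert space $E$ to a metric space $(Q,d)$ is a *submetry* if $\pi(B(x,r))=B(\pi(x),r)$ for all open balls. Equivalently, $\pi$ is onto and
$$\operatorname{dist}(x,\pi^{-1}(p))=d(\pi(x),p)\qquad(x\in E,\ p\in Q).\tag{1}$$
The sets $\pi^{-1}(p)$ are the *fibers*, and $\varphi\circ\pi$ is the *lift* of a function $\varphi$ on $Q$.

The eigenvalue map on $\mathbf S^n$ and the sorting map on $\mathbb R^n$ are submetries onto the same cone. Thus Theorem 1.1 compares two lifts of one function.

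The closest result in this generality concerns sets. For submetries of Euclidean spaces, Mendes [18, Theorem A and Remark 12] showed that convexity, and likewise positive reach, of the preimage of a closed set can be recognized in $Q$. That argument uses distance functions, as does [7, Theorem 2.4]. Their counterparts for functions, the Moreau envelopes, do not detect prox-regularity. For instance, $2|x|+|x|\sin(1/x)$ has envelopes that are quadratic near $0$, but it is not prox-regular at $0$ for the subgradient $0$. We shall therefore transport the subgradients themselves.

Let $F\colon E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. A vector $v$ is a *proximal subgradient*, written $v\in\partial_PF(x)$, if for some $\rho\ge0$ the inequality
$$F(y)\ge F(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2\tag{2}$$
holds for all $y$ near $x$.

**Definition 1.3 (Prox-regularity).** Let $F(\bar x)$ be finite.

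(i) $F$ is *prox-regular at $\bar x$ for $\bar v$* if $\bar v\in\partial_PF(\bar x)$ and there are $\rho\ge0$ and $\delta>0$ such that (2) holds whenever
$$x,y\in B(\bar x,\delta),\quad F(x)<F(\bar x)+\delta,\quad v\in\partial_PF(x),\quad\|v-\bar v\|<\delta .$$
The infimum of such $\rho$ is the *modulus* $\operatorname{reg}F(\bar x|\bar v)$. It is $+\infty$ if $F$ is not prox-regular at $\bar x$ for $\bar v$.

(ii) $F$ is *boundedly prox-regular at $\bar x$* if for each $R>0$ there are $\rho$ and $\delta$ for which the same implication holds with $\|v\|<R$ in place of $\|v-\bar v\|<\delta$.

(iii) For finite-dimensional $E$, $F$ is *prox-regular at $\bar x$* if it is prox-regular at $\bar x$ for every $\bar v$ in the limiting subdifferential $\partial F(\bar x)$.

In finite dimensions, (i) and (iii) are the usual notions of [19], [21] and [7], with the same constants $\rho$. Indeed, every $v\in\partial F(x)$ is a limit of proximal subgradients at points $x_k\to x$ with $F(x_k)\to F(x)$ [21, Corollary 8.47], and (2) passes to such limits. See [1] for the Hilbert space theory and [2] for the related modulus of convexity.

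To compare subgradients in different spaces, we look at the curves they trace in $Q$.

**Definition 1.4 (Horizontal and matching pairs).** For a submetry $\pi$ and $x,v\in E$, put
$$T(x,v)=\sup\{t\ge0: d(\pi(x),\pi(x+tv))=t\|v\|\}.$$
The pair $(x,v)$ is *horizontal* if $T(x,v)>0$, and then $\kappa(x,v):=1/T(x,v)\in[0,+\infty)$. Horizontal pairs $(x_i,v_i)$ of submetries $\pi_i\colon E_i\to Q$, $i=1,2$, *match* if $\pi_1(x_1+tv_1)=\pi_2(x_2+tv_2)$ for all small $t\ge0$.

Matching pairs satisfy $\|v_1\|=\|v_2\|$. We shall see that every proximal subgradient of a lift gives a horizontal pair, and that every horizontal pair has a match.

A submetry of a Euclidean space is *transnormal* if every line normal to one fiber is normal to all the fibers it meets. This holds exactly when all fibers are $C^{1,1}$ submanifolds [13, Theorem 1.9]. In arbitrary dimension we use the following substitute.

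**Definition 1.5 (Compatibility).** Submetries $\pi_1,\pi_2$ onto $Q$ are *compatible* if the following holds, together with the statement obtained by exchanging the indices. For every horizontal pair $(x_2,v_2)$ and every $t>0$, each point of $\pi_1^{-1}(\pi_2(x_2+tv_2))$ is a limit of points $x_1+tv_1$ with $(x_1,v_1)$ matching $(x_2,v_2)$.

We can now state our result.

**Theorem 1.6 (Prox-regularity depends only on the quotient).** *Let $\pi_i\colon E_i\to Q$, $i=1,2$, be submetries of Hilbert spaces. Let $\varphi\colon Q\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, put $F_i=\varphi\circ\pi_i$, and let $\pi_1(\bar x_1)=\pi_2(\bar x_2)=\bar q$ with $\varphi(\bar q)$ finite.*

*(a) $F_1$ is boundedly prox-regular at $\bar x_1$ if and only if $F_2$ is boundedly prox-regular at $\bar x_2$. If both spaces are finite-dimensional, then $F_1$ is prox-regular at $\bar x_1$ if and only if $F_2$ is prox-regular at $\bar x_2$.*

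*(b) Suppose that $\pi_1,\pi_2$ are transnormal submetries of Euclidean spaces or, more generally, that they are compatible. If $(\bar x_1,\bar v_1)$ and $(\bar x_2,\bar v_2)$ match, then they have the same constant $\kappa$, and*
$$\max\{\operatorname{reg}F_1(\bar x_1|\bar v_1),\kappa\}=\max\{\operatorname{reg}F_2(\bar x_2|\bar v_2),\kappa\}.$$
*In particular, $F_1$ is prox-regular at $\bar x_1$ for $\bar v_1$ if and only if $F_2$ is prox-regular at $\bar x_2$ for $\bar v_2$.*

*(c) If a submetry $\pi$ of a Euclidean space is not transnormal, then the last equivalence in (b) fails for $\pi_1=\pi_2=\pi\times\mathrm{id}_{\mathbb R}$, some indicator function $\varphi$ and some matching pairs.*

Part (a) contains Theorem 1.1. It assumes no group, no linear map between the two spaces and no smoothness of the fibers.

Section 2 describes settings to which the theorem applies. Section 3 develops the correspondence between horizontal pairs. Section 4 proves the theorem and derives the exact modulus of a spectral function (Corollary 4.3).

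**Notation – Terminology.** A Euclidean space is a finite-dimensional real Hilbert space, and products carry the $\ell^2$ product metric. Submetries are 1-Lipschitz and open, and their fibers are closed. For a horizontal pair, the triangle inequality gives $d(\pi(x+sv),\pi(x+tv))=|s-t|\,\|v\|$ for all finite $s,t\in[0,T(x,v)]$. By (1), for $\rho>0$ the condition $T(x,v)\ge1/\rho$ says that $x$ is a nearest point of its fiber to $x+v/\rho$. This is equivalent to
$$\langle v,y-x\rangle\le\frac\rho2\|y-x\|^2\quad\text{for all }y\in\pi^{-1}(\pi(x)).\tag{3}$$

## 2. Examples of submetries

### 2.1. Isometric actions

Let $G$ be a group of isometries of $E$. The orbit closures $[x]$ partition $E$, and they form a metric space $E/G$ under $d([x],[y])=\inf_{g\in G}\|x-gy\|$. The map $x\mapsto[x]$ is a submetry. If $F$ is lower semicontinuous and invariant, then $y\in[x]$ implies $F(y)\le F(x)$, and equality follows by symmetry. Hence $F$ is the lift of a lower semicontinuous function on $E/G$.

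If $E$ is Euclidean, the fibers are the orbits of the closure of $G$, so the submetry is transnormal. Parts (a) and (b) therefore apply to any two orthogonal representations with isometric orbit spaces; see [12] for a study of such pairs.

For example, the orthogonal group of $\mathbb R^m$ acts on $m\times k$ matrices by left multiplication. The orbit space is the same for all $m\ge k$ [18, Example 17]. So, for lower semicontinuous $g$, prox-regularity of $X\mapsto g(X^\top X)$ at $\bar X$ depends only on $\bar X^\top\bar X$, and not on $m\ge k$. For $k\ge2$ this action is not polar, which means that it has no analogue of the diagonal matrices.

### 2.2. Spectral decomposition systems

A system in the sense of [5, Definition 2.1] provides Euclidean spaces $\mathfrak H$ and $\mathcal X$, linear isometries $\Lambda_a\colon\mathcal X\to\mathfrak H$ and a 1-Lipschitz map $\gamma\colon\mathfrak H\to\mathcal X$ such that $\tau=\gamma\circ\Lambda_a$ does not depend on $a$. Every $X$ equals $\Lambda_a\gamma(X)$ for some $a$. Every $x$ equals $s\tau(x)$ for some linear isometry $s$ with $\tau\circ s=\tau$.

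It follows that $\tau$ fixes $Q=\gamma(\mathfrak H)$ pointwise. For $p\in Q$, the points $\Lambda_ap$ and $sp$ lie over $p$ and realize the distances required in (1). Thus $\gamma$ and $\tau$ are submetries onto $Q$. Part (a) then gives the analogue of Theorem 1.1 for all these systems, which include singular values, Euclidean Jordan algebras and normal decomposition systems.

### 2.3. Matrices and Hilbert–Schmidt operators

Let $n\in\mathbb N\cup\{\infty\}$. Write $\ell^2_n$ for $\mathbb R^n$, or for $\ell^2$ if $n=\infty$, and $\mathbf S^n$ for the self-adjoint Hilbert–Schmidt operators on $\ell^2_n$. Let $\Sigma$ be the group of permutations moving finitely many coordinates, and let $\pi_1\colon\ell^2_n\to Q=\ell^2_n/\Sigma$ be the submetry of Section 2.1.

Two sequences with the same nonzero entries, counted with multiplicity, have the same image under $\pi_1$. Indeed, a permutation in $\Sigma$ aligns all their entries except for tails of arbitrarily small norm. By the spectral theorem we may therefore define $\pi_2\colon\mathbf S^n\to Q$ by
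$$\pi_2(U^\top(\operatorname{Diag}x)U)=\pi_1(x)\qquad(U\text{ orthogonal}).\tag{4}$$

**Proposition 2.1 (Compatibility of the spectral maps).** *The maps $\pi_1,\pi_2$ are compatible submetries. If $(X,V)$ is horizontal for $\pi_2$, then $X$ and $V$ are diagonal in a common orthonormal basis.*

**Proof.** The Hoffman–Wielandt inequality for matrices shows that $\pi_2$ is 1-Lipschitz on operators of finite rank. Truncating spectral decompositions extends this to all of $\mathbf S^n$ (compare [4]). Since $x\mapsto U^\top(\operatorname{Diag}x)U$ is isometric, (4) shows that $\pi_2$ maps balls onto balls. It also shows that orbits under orthogonal conjugation are dense in the fibers.

Let $(X,V)$ be horizontal, and let $A$ be skew-adjoint of finite rank. Apply (3) to $e^{\theta A}Xe^{-\theta A}$ and let $\theta\to0^\pm$. We get
$$0=\langle V,AX-XA\rangle=\operatorname{tr}\big(A(XV-VX)\big).$$
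Hence the skew-adjoint operator $XV-VX$ vanishes. Commuting compact self-adjoint operators have a common orthonormal eigenbasis.

By (4), each horizontal pair in either space now has a matching pair in the other space such that the two lines have the same image for all $t$. This remains true when the second pair is moved by the relevant group. Since the orbits are dense in the fibers, compatibility follows. □

## 3. Properties of horizontal pairs and subgradients

Our first tool is a Hilbert space form of the familiar fact that geodesics in such quotients do not branch. It also supplies nearest points, which (1) alone does not guarantee.

**Lemma 3.1 (Lifting of segments).** *Let $\pi\colon E\to Q$ be a submetry, and let $\gamma\colon[0,T]\to Q$ satisfy $d(\gamma(s),\gamma(t))=c|s-t|$. Let $0<t_0<T$ and $\pi(m)=\gamma(t_0)$. Then all minimizing sequences for the distance from $m$ to $\pi^{-1}(\gamma(0))$ converge to one point $x$. The vector $v=(m-x)/t_0$ satisfies $\|v\|=c$ and $\pi(x+tv)=\gamma(t)$ for all $t\in[0,T]$.*

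**Proof.** Fix $0\le s<t_0<t\le T$. Take minimizing sequences $(a_k)$ and $(b_l)$ for the distances from $m$ to the fibers over $\gamma(s)$ and $\gamma(t)$. Put
$$u_k=\frac{m-a_k}{t_0-s},\qquad w_l=\frac{b_l-m}{t-t_0}.$$
By (1), $\|u_k\|\to c$ and $\|w_l\|\to c$, while
$$\|(t_0-s)u_k+(t-t_0)w_l\|=\|b_l-a_k\|\ge c(t-s).$$
Squaring gives $\liminf_{k,l}\langle u_k,w_l\rangle\ge c^2$. Hence $\|u_k-w_l\|\to0$ as $k,l\to\infty$, and both sequences converge to a common limit $v$ of norm $c$.

The choices of $(s,(a_k))$ and $(t,(b_l))$ were independent, so $v$ depends on neither. As fibers are closed, $\pi(m+(r-t_0)v)=\gamma(r)$ for every $r\in[0,T]$. The case $s=0$ gives $x=m-t_0v$. □

In particular, if $0<t<T(x,v)$, then
$$\pi(a_k)=\pi(x),\quad\limsup_k\|a_k-(x+tv)\|\le t\|v\|\quad\Longrightarrow\quad a_k\to x.\tag{5}$$

For the rest of this section, $\pi_i\colon E_i\to Q$, $i=1,2$, are submetries of Hilbert spaces.

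**Lemma 3.2 (Matching pairs).**

*(i) Matching pairs have the same value of $T$, and $\pi_1(x_1+tv_1)=\pi_2(x_2+tv_2)$ for all finite $t\in[0,T]$.*

*(ii) If $(x_2,v_2)$ is horizontal, $a\in E_1$ and $r>d(\pi_1(a),\pi_2(x_2))$, then there is a matching pair $(x_1,v_1)$ with $\|x_1-a\|<r$.*

*(iii) If, in addition, $E_1$ is Euclidean and $\pi_1(a)=\pi_2(x_2)$, then one can take $x_1=a$.*

**Proof.** Fix $0<T'<T(x_2,v_2)$. Put $c=\|v_2\|$ and $\gamma(t)=\pi_2(x_2+tv_2)$ on $[0,T']$. In each case we apply Lemma 3.1 in $E_1$ with a small $t_0$.

(i) Take $m=x_1+t_0v_1$. It lies over $\gamma(t_0)$, and $x_1$ is a nearest point to it over $\gamma(0)$. The lemma gives $\pi_1(x_1+tv_1)=\gamma(t)$ on $[0,T']$, so $T(x_1,v_1)\ge T'$. The claim follows by symmetry and continuity.

(ii) Choose $t_0$ with $d(\pi_1(a),\gamma(0))+2ct_0<r$. By (1) there is $m$ over $\gamma(t_0)$ with $\|m-a\|<r-ct_0$. The lemma gives a matching pair with $\|x_1-m\|=ct_0$.

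(iii) Take for $m$ a nearest point to $a$ over $\gamma(t_0)$. Then $a$ is a nearest point to $m$ over $\gamma(0)$, so $x_1=a$. □

The next estimate is a variant of the one in the proof of [7, Lemma 4.1].

**Lemma 3.3 (From local to global).** *Suppose that $F\ge\alpha$ on $E$, $F(x)\le\alpha+\beta$ and $\|v\|\le R$. If (2) holds for $\|y-x\|<r$, then it holds for all $y\in E$ with $\rho$ replaced by $\rho'=\max\{\rho,\,2R/r+2\beta/r^2\}$.*

**Proof.** For $\mu=\|y-x\|\ge r$, the right side of (2) is at most $\alpha+\beta+R\mu-\rho'\mu^2/2\le\alpha$. □

**Proposition 3.4 (Transfer of subgradients).** *Let $\psi\colon Q\to\mathbb R\cup\{+\infty\}$ be finite at $q=\pi_1(x_1)$, and put $G_i=\psi\circ\pi_i$.*

*(i) Let $\rho>0$, and suppose that (2) holds for $G_1$ at $(x_1,v_1)$ and all $y\in E_1$. Then $(x_1,v_1)$ is horizontal. Moreover, (2) holds for $G_2$, with the same $\rho$, at every matching pair $(x_2,v_2)$ and all $y\in E_2$.*

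*(ii) Let $\psi$ be lower semicontinuous and $v_1\in\partial_PG_1(x_1)$. Then $(x_1,v_1)$ is horizontal, and $v_2\in\partial_PG_2(x_2)$ for every matching pair.*

**Proof.** (i) Put $z_i=x_i+v_i/\rho$. The global inequality in $E_i$ says that $x_i$ minimizes $G_i+\frac\rho2\|\cdot-z_i\|^2$. By (1), the infimum of this function over $\pi_i^{-1}(p)$ is $\psi(p)+\frac\rho2d(p,\pi_i(z_i))^2$. Hence the global inequality is equivalent to the two conditions
$$\|x_i-z_i\|=d(q,\pi_i(z_i)),\qquad q\ \text{ minimizes }\ \psi+\frac\rho2d(\cdot,\pi_i(z_i))^2 .$$
For $i=1$, the first condition gives $T(x_1,v_1)\ge1/\rho$. By Lemma 3.2(i), $\pi_1(z_1)=\pi_2(z_2)$. Also $\|x_1-z_1\|=\|x_2-z_2\|$. Thus both conditions hold for $i=2$.

(ii) Redefine $\psi$ to be $+\infty$ outside an open ball about $q$ on which $\psi\ge\psi(q)-1$. This leaves $G_i$ unchanged near $x_i$. Now apply Lemma 3.3 and (i). □

This suffices for part (a). For part (b), we must also keep a matching pair close to a prescribed one. We quote the geometric facts needed for parts (b) and (c).

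**Theorem 3.5 (Structure of Euclidean submetries).** *Let $\pi$ be a submetry of a Euclidean space, and let $L$ be a fiber.*

*(i) $L$ has positive reach: every point $x$ of some open set $O\supset L$ has a unique nearest point $P(x)\in L$* [13, Theorem 1.1]. *Consequently* [11, Theorem 4.8], *$P$ is continuous, and $d_L=\operatorname{dist}(\cdot,L)$ is $C^1$ on $O\setminus L$ with gradient $\nu(x)=(x-P(x))/d_L(x)$. Near each point of $L$ there is a constant $c$ such that $\kappa(x,w)\le c\|w\|$ for all horizontal pairs $(x,w)$ with $x\in L$ close to that point.*

*(ii) Near some of its points, $L$ is a $C^{1,1}$ submanifold* [20, Theorem 7.5].

*(iii) $\pi$ is transnormal if and only if the tangent cones of all fibers are linear subspaces* ([13, Section 12], [17, Section 5]). *Equivalently, $(x,-v)$ is horizontal whenever $(x,v)$ is.*

*(iv) (Equifocality.) If $\pi$ is transnormal and $(x,v)$, $(x',v')$ are matching pairs of $\pi$, then $\pi(x+tv)=\pi(x'+tv')$ for all $t\in\mathbb R$* [13, Proposition 12.7].

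The reformulation in (iii) holds because, by positive reach, the horizontal vectors at $x$ form the polar of the convex tangent cone of the fiber.

**Proposition 3.6 (Transnormality implies compatibility).** *Any two transnormal submetries of Euclidean spaces onto $Q$ are compatible.*

**Proof.** We first extend equifocality to two submetries. Let $\Pi$ send $(y_1,y_2)\in E_1\times E_2$ to the unordered pair $\{\pi_1(y_1),\pi_2(y_2)\}$ in $(Q\times Q)/\mathbb Z_2$. As a composition of submetries, $\Pi$ is a submetry. Each of its fibers is a disjoint union of one or two closed sets of the form $\pi_1^{-1}(p)\times\pi_2^{-1}(p')$. Therefore $\Pi$ is transnormal.

Let $(x_1,v_1)$ and $(x_2,v_2)$ match, and put $q=\pi_i(x_i)$. The lines $(x_1+tv_1,x_2)$ and $(x_1,x_2+tv_2)$ are normal to a fiber of $\Pi$ at $t=0$. Their images are
$$\{\pi_1(x_1+tv_1),q\}\quad\text{and}\quad\{q,\pi_2(x_2+tv_2)\},$$
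and these agree for small $t\ge0$. Theorem 3.5(iv), applied to $\Pi$, yields
$$\pi_1(x_1+tv_1)=\pi_2(x_2+tv_2)\quad\text{for all }t\in\mathbb R.\tag{6}$$

Now let $(x_2,v_2)$ be horizontal, $t>0$ and $\pi_1(z)=\pi_2(x_2+tv_2)$. By transnormality, $(x_2+tv_2,v_2)$ is horizontal. By Lemma 3.2(iii), it has a match $(z,v_1)$. Applying (6) to these two pairs shows that $(z-tv_1,v_1)$ matches $(x_2,v_2)$. The roles of the indices are symmetric. □

The following result takes the place of the permutation argument in [7, Theorem 3.6]. The idea is to control the far endpoint of a lifted segment first, and then to recover its initial point from (5).

**Theorem 3.7 (Proximity of matching pairs).** *Let $\pi_1,\pi_2$ be compatible, and let $(\bar x_1,\bar v_1)$ match $(\bar x_2,\bar v_2)$. For every $\varepsilon>0$ there is $\delta>0$ such that each horizontal pair in $B(\bar x_2,\delta)\times B(\bar v_2,\delta)$ has a match in $B(\bar x_1,\varepsilon)\times B(\bar v_1,\varepsilon)$.*

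**Proof.** Let $(x_2^k,v_2^k)$ be horizontal pairs converging to $(\bar x_2,\bar v_2)$. It suffices to find matching pairs converging to $(\bar x_1,\bar v_1)$.

Fix $0<t<T(\bar x_1,\bar v_1)$ and put $\bar z=\bar x_1+t\bar v_1$. By Lemma 3.2(i),
$$\pi_2(x_2^k+tv_2^k)\to\pi_2(\bar x_2+t\bar v_2)=\pi_1(\bar z).$$
By (1) and compatibility, there are matching pairs $(x_1^k,v_1^k)$ with $z^k:=x_1^k+tv_1^k\to\bar z$.

Since $\pi_1(x_1^k)=\pi_2(x_2^k)\to\pi_1(\bar x_1)$, there are points $a_k$ in the fiber of $\bar x_1$ with $\|a_k-x_1^k\|\to0$. Moreover,
$$\|x_1^k-z^k\|=t\|v_2^k\|\to t\|\bar v_1\|.$$
Hence $\|a_k-\bar z\|\to t\|\bar v_1\|$, and (5) gives $a_k\to\bar x_1$. Thus $x_1^k\to\bar x_1$ and $v_1^k=(z^k-x_1^k)/t\to\bar v_1$. □

## 4. Prox-regularity of lifted functions

We need two reformulations of prox-regularity.

**Lemma 4.1 (Bounded subgradients).** *Let $F$ be lower semicontinuous on a Euclidean space and finite at $\bar x$. Then $F$ is prox-regular at $\bar x$ if and only if it is boundedly prox-regular at $\bar x$.*

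**Proof.** Suppose that bounded prox-regularity fails for some $R$. Then there are $x_k,y_k\to\bar x$ and $v_k\in\partial_PF(x_k)$, with $F(x_k)<F(\bar x)+1/k$ and $\|v_k\|<R$, that violate (2) for $\rho=k$. Lower semicontinuity gives $F(x_k)\to F(\bar x)$. Any cluster point $\bar v$ of $(v_k)$ therefore belongs to $\partial F(\bar x)$, and $F$ is not prox-regular at $\bar x$ for $\bar v$.

Conversely, let $F$ be boundedly prox-regular at $\bar x$, and let $\bar v\in\partial F(\bar x)$. Take $R=\|\bar v\|+1$. Passing to the limit in (2) along proximal subgradients that approximate $\bar v$ shows that $\bar v\in\partial_PF(\bar x)$. The remaining requirement of Definition 1.3(i) holds because $B(\bar v,1)\subset B(0,R)$. □

**Lemma 4.2 (Prox-regularity along a whole fiber).** *Let $F=\varphi\circ\pi$ with $\varphi$ lower semicontinuous, let $(\bar x,\bar v)$ be horizontal, and let*
$$\rho>\max\{\operatorname{reg}F(\bar x|\bar v),\kappa(\bar x,\bar v)\}.$$
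*Then there is $\varepsilon>0$ such that (2) holds for every $y\in\pi^{-1}(B(\pi(\bar x),\varepsilon))$ whenever*
$$x\in B(\bar x,\varepsilon),\quad F(x)<F(\bar x)+\varepsilon,\quad v\in\partial_PF(x)\cap B(\bar v,\varepsilon).$$

**Proof.** Otherwise (2) is violated by a sequence with $x_k\to\bar x$, $F(x_k)<F(\bar x)+1/k$, $\partial_PF(x_k)\ni v_k\to\bar v$ and $\pi(y_k)\to\pi(\bar x)$. Put $z_k=x_k+v_k/\rho$, which converges to $\bar z=\bar x+\bar v/\rho$. The violation reads
$$F(y_k)+\frac\rho2\|y_k-z_k\|^2<F(x_k)+\frac1{2\rho}\|v_k\|^2 .$$
Lower semicontinuity of $\varphi$ gives $\liminf F(y_k)\ge F(\bar x)$. Therefore $\limsup\|y_k-\bar z\|\le\|\bar v\|/\rho$.

By (1), there are points $a_k$ in the fiber of $\bar x$ with $\|a_k-y_k\|\to0$. Since $1/\rho<T(\bar x,\bar v)$, (5) gives $a_k\to\bar x$, and so $y_k\to\bar x$. This contradicts $\rho>\operatorname{reg}F(\bar x|\bar v)$. □

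**Proof of Theorem 1.6(a) and (b).** For $\varepsilon>0$, let $\varphi_\varepsilon$ equal $\varphi$ on $B(\bar q,\varepsilon)$ and $+\infty$ elsewhere. The lift $F_{i,\varepsilon}=\varphi_\varepsilon\circ\pi_i$ agrees with $F_i$ on $B(\bar x_i,\varepsilon)$. In both parts we obtain a global inequality for $F_{1,\varepsilon}$ and move it to $E_2$ by Proposition 3.4. By symmetry, one direction suffices.

*Step 1: Constants for (a).* Assume that $F_1$ is boundedly prox-regular at $\bar x_1$. Fix $R>0$, and let $\rho,\delta$ be the corresponding constants. Decrease $\delta$ so that $\delta\le1$ and $\varphi\ge\varphi(\bar q)-1$ on $B(\bar q,\delta)$. Put
$$\rho'=\max\{\rho,\ 4R/\delta+16/\delta^2\}.$$
Apply Lemma 3.3 with $r=\delta/2$ and $\beta=2$. It shows that $F_{1,\delta}$ satisfies (2) on all of $E_1$, with constant $\rho'$, at every pair $(x_1,v_1)$ such that
$$x_1\in B(\bar x_1,\delta/2),\quad F_1(x_1)<\varphi(\bar q)+\delta,\quad v_1\in\partial_PF_1(x_1),\quad\|v_1\|<R.\tag{7}$$

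*Step 2: Conclusion of (a).* Let $x_2\in B(\bar x_2,\delta/2)$, $F_2(x_2)<\varphi(\bar q)+\delta/2$, $v_2\in\partial_PF_2(x_2)$ and $\|v_2\|<R$. This pair is horizontal by Proposition 3.4(ii). As $d(\bar q,\pi_2(x_2))<\delta/2$, Lemma 3.2(ii) provides a match $(x_1,v_1)$ with $x_1\in B(\bar x_1,\delta/2)$.

We have $F_1(x_1)=F_2(x_2)$ and $\|v_1\|=\|v_2\|$, and Proposition 3.4(ii) gives $v_1\in\partial_PF_1(x_1)$. So (7) holds. By Step 1 and Proposition 3.4(i), $F_{2,\delta}$ satisfies (2) at $(x_2,v_2)$ on all of $E_2$, with constant $\rho'$. Hence $F_2$ satisfies it on $B(\bar x_2,\delta)$.

Thus $F_2$ is boundedly prox-regular at $\bar x_2$. The finite-dimensional statement follows from Lemma 4.1.

*Step 3: Proof of (b).* By Proposition 3.6 we may assume compatibility. The two values of $\kappa$ agree by Lemma 3.2(i).

Let $\rho>\max\{\operatorname{reg}F_1(\bar x_1|\bar v_1),\kappa\}$. Then $\bar v_1\in\partial_PF_1(\bar x_1)$, and hence $\bar v_2\in\partial_PF_2(\bar x_2)$. Take $\varepsilon$ from Lemma 4.2 applied to $F_1$. For this $\varepsilon$, take $\delta\le\varepsilon$ from Theorem 3.7.

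Let $x_2\in B(\bar x_2,\delta)$, $F_2(x_2)<\varphi(\bar q)+\delta$ and $v_2\in\partial_PF_2(x_2)\cap B(\bar v_2,\delta)$. This pair is horizontal, so it has a match $(x_1,v_1)\in B(\bar x_1,\varepsilon)\times B(\bar v_1,\varepsilon)$. As before, $F_1(x_1)=F_2(x_2)$ and $v_1\in\partial_PF_1(x_1)$.

By Lemma 4.2, $F_{1,\varepsilon}$ satisfies (2) at $(x_1,v_1)$ on all of $E_1$. By Proposition 3.4(i), $F_{2,\varepsilon}$ satisfies (2) at $(x_2,v_2)$ on all of $E_2$, with the same $\rho$. Therefore $\operatorname{reg}F_2(\bar x_2|\bar v_2)\le\rho$. Letting $\rho$ decrease and then exchanging the indices proves the equality. □

For spectral functions the constant $\kappa$ can be computed, and part (b) becomes an explicit formula. We use the notation of Section 2.3.

**Corollary 4.3 (Exact modulus of a spectral function).** *Let $n\in\mathbb N\cup\{\infty\}$, and let $f\colon\ell^2_n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $\Sigma$-invariant and finite at $\bar x$. Define $F$ on $\mathbf S^n$ by $F(U^\top(\operatorname{Diag}x)U)=f(x)$. Let $\bar v\in\ell^2_n$, and put $\bar X=U^\top(\operatorname{Diag}\bar x)U$ and $\bar V=U^\top(\operatorname{Diag}\bar v)U$ with $U$ orthogonal. Then $F$ is prox-regular at $\bar X$ for $\bar V$ if and only if $f$ is prox-regular at $\bar x$ for $\bar v$, and*
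$$\operatorname{reg}F(\bar X|\bar V)=\max\Big\{\operatorname{reg}f(\bar x|\bar v),\ \sup_{\bar x_i\ne\bar x_j}\frac{\bar v_j-\bar v_i}{\bar x_i-\bar x_j}\Big\},$$
*where an empty supremum is omitted. Every proximal subgradient of $F$ at $\bar X$ arises in this way from some diagonalization of $\bar X$.*

**Proof.** The functions $f$ and $F$ are lifts of one lower semicontinuous function on $Q$. The last assertion follows from Propositions 3.4(ii) and 2.1.

By (4), the pairs $(\bar x,\bar v)$ and $(\bar X,\bar V)$ are either both horizontal or both not. In the second case both moduli are infinite, and there is nothing to prove. In the first case the pairs match. Let $s$ be the maximum of $0$ and the displayed supremum. By Theorem 1.6(b) and Proposition 2.1, it suffices to show that
$$\kappa=s\le\operatorname{reg}F(\bar X|\bar V).$$

If $\rho>s$, then $z=\bar x+\bar v/\rho$ satisfies $(\bar x_i-\bar x_j)(z_i-z_j)\ge0$ for all $i,j$. The rearrangement inequality gives $\|\sigma\bar x-z\|\ge\|\bar x-z\|$ for all $\sigma\in\Sigma$. So $\bar x$ is a nearest point of its fiber to $z$, and $\kappa\le\rho$. Hence $\kappa\le s$.

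Next let $\bar x_i\ne\bar x_j$. Let $Y_\theta$ be obtained from $\bar X$ by rotating its $i$th and $j$th eigenvectors through an angle $\theta$. Then $Y_\theta$ lies in the fiber of $\bar X$, and
$$\langle\bar V,Y_\theta-\bar X\rangle=(\bar x_i-\bar x_j)(\bar v_j-\bar v_i)\sin^2\theta,\qquad\|Y_\theta-\bar X\|^2=2(\bar x_i-\bar x_j)^2\sin^2\theta .$$
Substituting in (3) gives $s\le\kappa$. Substituting in (2), with $\theta$ small, gives $s\le\operatorname{reg}F(\bar X|\bar V)$. □

For finite $n$, the qualitative equivalence can also be extracted from the arguments of [7]. The divided differences are those appearing in the Hessian formula of [15].

The corollary shows that $\kappa$ cannot be omitted from part (b). For $f(x)=\min\{x_1,x_2\}$, $\bar x=(1,0)$ and $\bar v=(0,1)$, the modulus of $f$ is $0$ and that of $F$ is $1$.

It remains to show that transnormality is needed. Non-transnormal submetries exist already in the plane: the distance to a half-line is one.

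**Proof of Theorem 1.6(c).**

*Step 1: Two matching pairs.* By Theorem 3.5(iii), there is a horizontal pair $(\bar x,\bar v)$ with $\|\bar v\|=1$ such that $(\bar x,-\bar v)$ is not horizontal. Let $L$ be the fiber of $\bar x$, and let $O,P,\nu,c$ be as in Theorem 3.5(i), with $c$ chosen for the point $\bar x$.

By Theorem 3.5(ii), there is $\bar x'\in L$ near which $L$ is a $C^{1,1}$ submanifold. The horizontal vectors at $\bar x'$ form a subspace. Lemma 3.2(iii) gives a match $(\bar x',\bar v')$ of $(\bar x,\bar v)$, and $(\bar x',-\bar v')$ is then horizontal too. The pairs
$$\big((\bar x,0),(\bar v,-1)\big)\quad\text{and}\quad\big((\bar x',0),(\bar v',-1)\big)$$
match for $\pi\times\mathrm{id}_{\mathbb R}$.

*Step 2: The set.* Let $\Delta\subset\mathbb R^2$ be the open triangle with vertices $(1,5)$, $(2,5)$ and $(1,6)$. Define
$$K=\{(r,s):0\le2r\le s\}\setminus\bigcup_{k\ge0}2^{-k}\Delta,\qquad C=\{(x,s)\in E\times\mathbb R:(d_L(x),s)\in K\}.$$
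By (1), the indicator function of $C$ is the lift of the indicator function of a closed subset of $Q\times\mathbb R$.

The closures of the removed triangles are pairwise disjoint and lie in the interior of the wedge. At points of $K$ with $r>0$, every regular normal is therefore a nonnegative multiple of one of
$$(2,-1),\quad(1,0),\quad(0,1),\quad(-1,-1).\tag{8}$$
The last vector occurs along the hypotenuses.

For $x\in O\setminus L$, the map $(x,s)\mapsto(d_L(x),s)$ is a $C^1$ submersion. By [21, Exercise 6.7], the regular normals to $C$ at $(x,s)$ are exactly the vectors $(\alpha\nu(x),\sigma)$ with $(\alpha,\sigma)$ a regular normal to $K$ at $(d_L(x),s)$. Points $(x,s)$ with $x\in L$ and $s>0$ are interior to $C$. The points of $C$ with $s=0$ form $L\times\{0\}$.

*Step 3: Prox-regularity at the first pair.* Suppose that there were proximal normals $(w_k,\sigma_k)\to(\bar v,-1)$ at points $(x_k,s_k)\to(\bar x,0)$ of $C$ with $s_k>0$. For large $k$ we would have $x_k\in O\setminus L$ and $w_k=\alpha_k\nu(x_k)$, with $|\alpha_k|\to1$ and $\sigma_k\to-1$. Only the last direction in (8) permits this, so $\nu(x_k)\to-\bar v$.

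The pairs $(P(x_k),\nu(x_k))$ are horizontal with $\kappa\le c$, and $P(x_k)\to\bar x$. Passing to the limit in (3) would make $(\bar x,-\bar v)$ horizontal, a contradiction.

Hence proximal normals $(w,\sigma)$ close to $(\bar v,-1)$ occur near $(\bar x,0)$ only at points $(x,0)$ with $x\in L$. For these, $w$ is a proximal normal to $L$, so $(x,w)$ is horizontal. Also $\|w\|\le-2\sigma$.

Let $(y,s)\in C$, and let $y'$ be a nearest point of $L$ to $y$. Then $\|y-y'\|\le s/2$ and $\|y'-x\|\le2\|y-x\|$. Using (3), we obtain
$$\langle w,y-x\rangle+\sigma s\le\Big(\frac{\|w\|}2+\sigma\Big)s+\frac{c\|w\|}2\|y'-x\|^2\le2c\|w\|\,\|y-x\|^2 .$$
The same estimate applies to $(x,w,\sigma)=(\bar x,\bar v,-1)$. Thus the indicator function of $C$ is prox-regular at $(\bar x,0)$ for $(\bar v,-1)$.

*Step 4: Failure at the second pair.* Let $(r_k,s_k)=2^{-k}(3/2,11/2)$, the midpoint of the $k$th hypotenuse, and put $x_k=\bar x'-r_k\bar v'$. Since $(\bar x',-\bar v')$ is horizontal, $d_L(x_k)=r_k$ and $\nu(x_k)=-\bar v'$ for large $k$. By Step 2, $(\bar v',-1)$ is a regular normal to $C$ at $(x_k,s_k)$.

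In finite dimensions, the prox-regularity inequality extends to all limiting subgradients, as noted after Definition 1.3. Prox-regularity at $(\bar x',0)$ for $(\bar v',-1)$, tested at the point $(\bar x',0)\in C$, would therefore give
$$r_k+s_k\le\frac\rho2\,(r_k^2+s_k^2)$$
for some $\rho$ and all large $k$. This is impossible. □
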